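# A short proof that Minimum-Space Crop Rotation Planning is strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this note, we consider the problem of meeting seasonal crop demands on as little land as possible. Alfandari, Plateau and Schepler proved it strongly NP-hard by encoding the subsets of a Set Covering instance in the cultivation histories of the plots. We give a simpler proof, in which the table of yields by plot and crop is the incidence matrix of the instance. A second short reduction shows that the problem stays strongly NP-hard with identical plots and a single crop, provided that fallow may be excluded in some periods, as it is in the original proof. With several crops, identical plots suffice without this proviso. All the reductions preserve the optimal value and use unit areas and 0-1 yields and demands.

*Keywords:* OR in agriculture, crop rotations, computational complexity, set covering

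## 1. Introduction

Limiting the land taken up by farming is one aim of sustainable agriculture. It was modeled in [3] for Madagascan farms, whose expansion threatens the forest. The Minimum-Space Crop Rotation Planning problem ($MSCRP$) of Alfandari, Plateau and Schepler [1; 2] is a combinatorial version of that model. One selects plots of minimum total area and schedules crops and fallow on them so that all demands are met. Theorem 1 of [1] states that $MSCRP$ is strongly NP-hard. Complexity results also exist for profit-maximizing rotations [4] and vertical farming [5], but they concern different models, and we know of no other proof for $MSCRP$. Our comparisons refer to the working paper [1], as we have not seen the full text of the journal version [2].

The proof in [1] starts from the Set Covering Problem (SCP) and represents a subset by the date at which cultivation begins on a plot. It needs a block of preliminary periods in which that date is chosen, an auxiliary crop that keeps the cultivation counter running, and two families of yields that read the subset off the counter. Its converse direction has to recover the subsets from the yields that were used.

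None of this is needed for the theorem. Yields in $MSCRP$ depend on the plot, so a plot can itself stand for a subset. Every plot can then follow the same rotation, and a set of plots can meet the demands exactly when it is a cover. This is our proof of Theorem 1.

The instances built in [1] have identical plots, although the theorem there does not claim this. To show that nothing is lost, Theorem 2 treats identical plots by indexing the incidence matrix with the fallow length and the cultivation length. It needs a single crop, where [1] uses one per element and an auxiliary one. As in [1], fallow is excluded in the demand periods. A variant with several crops avoids this exclusion.

Several ingredients come from [1]: the choice of SCP, unit areas, one crop and one unit demand per element and, for Theorem 2, the use of preliminary periods to set a counter. Exhibiting a hard problem as a special case is the standard method of restriction [7]. The only result we use without proof is the NP-completeness of SCP [6].

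Sections 2 and 3 recall the model, Section 4 contains the proofs, and Section 5 concludes.

## 2. Notations and crop-sequence graphs

Following [1], an instance of $MSCRP$ consists of:

- periods $t=1,\dots,T$;
- plots $p=1,\dots,P$, each with an area $s_p$ and an initial state $start_p$;
- a set $C$ containing the crops and a symbol $f$ for fallow;
- for each period $t$, the set $C_t\subseteq C$ of available choices;
- a demand $d_{ct}$ for each period $t$ and each crop $c\in C_t\setminus\{f\}$;
- a cap $L$ on the recorded fallow length;
- a limit $L'$ on the number of consecutive cultivation periods;
- the yields $w_{pac}$ defined below.

The *state* of a plot is $(f,l,0)$ when it lies fallow and $(c,l,l')$ when it carries a crop $c\ne f$. Here $l\in\{1,\dots,L\}$ is the length of the latest fallow, capped at $L$, and $l'\in\{1,\dots,L'\}$ counts the cultivation periods since that fallow. The *transitions* are as follows.

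| Current state | Next state if left fallow | Next state if crop $c$ is grown |
|---|---|---|
| $(f,l,0)$ | $(f,\min(l+1,L),0)$ | $(c,l,1)$ |
| $(c',l,l')$ with $c'\neq f$ | $(f,1,0)$ | $(c,l,l'+1)$, allowed if $l'<L'$ |

An instance may also forbid some crops from following others. Ours never do.

A *rotation* on plot $p$ is a sequence of $T$ transitions from $start_p$ whose choice in each period $t$ belongs to $C_t$. Rotations are the paths through the *crop-sequence graph* of the plot, which has one layer of states per period and thus $O(|C|LL'T)$ nodes. A transition $a$ that ends with crop $c$ produces $s_pw_{pac}$ tons of that crop on plot $p$. All data are nonnegative rationals, listed explicitly.

## 3. Formulation

Let $\mathcal R_p$ be the set of rotations on plot $p$, and let $w^r_{pct}$ be the quantity of crop $c$ that $r\in\mathcal R_p$ produces in period $t$. In the extended formulation of [1], $MSCRP$ reads

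$$\min\quad \sum_{p=1}^P s_p\sum_{r\in\mathcal R_p}\lambda_r \tag{1}$$

$$\text{s.t.}\quad \sum_{p=1}^P\sum_{r\in\mathcal R_p}w^r_{pct}\lambda_r\ge d_{ct}\qquad t=1,\dots,T,\quad c\in C_t\setminus\{f\} \tag{2}$$

$$\sum_{r\in\mathcal R_p}\lambda_r\le 1\qquad p=1,\dots,P \tag{3}$$

with all $\lambda_r\in\{0,1\}$. In words, a *plan* selects some plots and gives each of them one rotation. It is *feasible* if it meets the demands (2), and its *area* (1) is the total area of the selected plots. The decision version asks whether some feasible plan has area at most $K$.

## 4. Problem complexity

An SCP instance consists of subsets $S_1,\dots,S_m$ of $I=\{1,\dots,n\}$, with $m,n\geq 1$. A *cover* is a set $J\subseteq\{1,\dots,m\}$ such that $\bigcup_{j\in J}S_j=I$. Given an integer $K\le m$, it is NP-complete to decide whether there is a cover of size at most $K$ [6]. A problem is *strongly* NP-hard if it is NP-hard on instances whose numbers are bounded by a polynomial in the input length [7].

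### 4.1. General problem

**Theorem 1.** *$MSCRP$ is strongly NP-hard. More precisely, any SCP instance can be turned in polynomial time into an $MSCRP$ instance with unit areas and 0-1 yields and demands such that, for every $K$, there is a cover of size at most $K$ if and only if there is a feasible plan of area at most $K$.*

**Proof:** Take $m$ plots of area 1 starting in state $(f,1,0)$. Set $T=L'=n$, $L=1$, and $C_t=C=\{f\}\cup I$ for all $t$. The only demands are one ton of crop $i$ in period $i$, for each $i\in I$. For every transition $a$ ending with crop $i$, set

$$w_{pai}=\begin{cases}1&\text{if } i\in S_p,\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

(i) Let $J$ be the set of plots of a feasible plan. Each crop $i$ is produced on some plot $p\in J$, and then $i\in S_p$ by (4). So $J$ is a cover.

(ii) Let $J$ be a cover. On every plot of $J$, grow crops $1,\dots,n$ in this order, which is allowed since $L'=n$. Each $i$ lies in some $S_p$ with $p\in J$, and that plot meets the demand for crop $i$.

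In both directions the area is $|J|$. The instance, including its crop-sequence graphs, is built in polynomial time, and none of its numbers exceeds $m+n$. Hence the NP-hardness is strong. ∎

**Remark 1.** The theorem in [1] also says that $MSCRP$ "reduces to" SCP, while its proof, like ours, reduces SCP to $MSCRP$. The literal statement holds too, for the decision versions. A plan is a table of at most $PT$ crop choices, from which its states, production and area can be checked in polynomial time. So $MSCRP$ is in NP, and it reduces to the NP-complete problem SCP.

This completes the proof of the theorem of [1]. The next subsection gives an independent proof of a stronger statement.

### 4.2. Identical plots

Plots are *identical* if they have the same area, initial state and yields.

**Theorem 2.** *The conclusions of Theorem 1 hold with identical plots and a single crop, where fallow is excluded in the periods of positive demand.*

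**Proof:** Take $m$ plots of area 1 starting in state $(f,1,0)$, and set $C=\{f,c\}$, $L=m$ and $L'=n$. There are $T=m+n+1$ periods, which we number $-m,\dots,n$. Periods $t\le0$ have $C_t=\{f,c\}$ and no demand. Periods $t\ge 1$ have $C_t=\{c\}$ and $d_{ct}=1$. For every plot $p$ and every transition $a$ ending in state $(c,j,i)$, set

$$w_{pac}=\begin{cases}1&\text{if } i\in S_j,\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

(i) Every rotation cultivates in periods $1,\dots,n$. Since $L'=n$, it must be fallow in period 0, say in state $(f,j,0)$. Its state in period $i\in I$ is then $(c,j,i)$, so by (5) it meets the demand of period $i$ if $i\in S_j$ and produces nothing in that period otherwise. The indices $j$ arising in a feasible plan of area $k$ therefore form a cover of size at most $k$.

(ii) Every $j\in\{1,\dots,m\}$ arises from some rotation: among the periods $t\le 0$, cultivate only in period $-j$. Given a cover $J$, use this rotation on a separate plot for each $j\in J$. The resulting plan is feasible and has area $|J|$.

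The construction takes polynomial time, and none of its numbers exceeds $m+n+1$. ∎

**Remark 2.** With several crops, the result for identical plots needs no exclusion of fallow. In the last construction, take $C_t=C=\{f\}\cup I$ in all periods, and let the only demands be one ton of crop $i$ in period $i$, for $i\in I$. Give yield 1 to the transitions ending in a state $(i,j,i)$ with $i\in S_j$, and yield 0 to all others.

A plot in state $(i,j,i)$ in period $i$ was in state $(f,j,0)$ in period 0. Hence the demands served by any one plot lie in a single subset $S_j$, which gives (i). For (ii), use the same rotations, with any crop in period $-j$ and crop $i$ in period $i$.

## 5. Conclusion

Set Covering appears in $MSCRP$ directly as a table of yields. When the table is indexed by plot and crop, strong NP-hardness follows at once, even though yields do not depend on the history of a plot. When it is indexed by fallow length and cultivation length, and fallow is excluded in the demand periods, one crop and identical plots are enough. Like the yields in the proof of [1], those of Section 4.2 need not be monotone in the two lengths, so we make no claim about identical plots with monotone yields.
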